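# A short convergence proof for the iterative deautoconvolution algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the Choi–Lanterman algorithm, which fits an autoconvolution to nonnegative, nonzero data on a finite grid by decreasing Csiszár's *I*-divergence. We give a short proof that the estimates converge from any normalized nonnegative initial estimate with finite divergence. The limit satisfies the Kuhn-Tucker conditions at every pixel where the initial estimate is positive, and it is not a local maximum. The original proof took the existence of the limit for granted. We obtain it by comparing the estimates with a single curve of finite length, without using a Łojasiewicz inequality.

## 1. Introduction

This paper revisits the algorithm of Choi and Lanterman [1] for estimating a nonnegative function from its autoconvolution. Their Theorem 1 says that the difference of consecutive estimates tends to zero. Their main result, Theorem 2, says that the estimates tend to a Kuhn-Tucker point that is not a local maximum.

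We prove both theorems, including convergence of the whole sequence, for every normalized initial estimate with finite divergence. Pixels initialized at zero act as support constraints, as in [1], and the Kuhn-Tucker conditions are proven at all other pixels. An example shows that this exception is necessary.

### *1.1. Background on convergence proofs*

The analysis in [1] is adapted from Schulz and Snyder [2] and Cover [3]. It proves that the divergence decreases, applies Pinsker's inequality, and studies the topology of the set of limit points. At its equation (39) it passes to the limit of the whole sequence, although the authors note afterwards that convergence remains unproven.

Finesso and Spreij [4] treat the same iteration in one dimension. Their Proposition 4.8 states that limit points are Kuhn-Tucker points. Their argument uses two lifted minimization problems, two Pythagorean identities, and a case analysis of the times at which a partial derivative changes sign. It does not give convergence of the sequence.

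Chen and So [5] and Salek and Hayashi [6] recently proved convergence of the whole sequence for other multiplicative updates. Both follow the scheme of [7, 8], which combines a descent estimate and a gradient estimate with a Łojasiewicz inequality. The square-root coordinates below, and the form of our two estimates, are as in [6]. In this scheme the hard step lies in the Łojasiewicz inequality, which comes from the structure theory of semianalytic or subanalytic sets.

### *1.2. Motivation*

The gradient of the deautoconvolution objective is a rational function, and this allows the hard step to be done directly. The estimates can travel far, for a given loss of divergence, only where the gradient is small. Each regular level set has a point of nearly smallest gradient on one fixed algebraic curve, and a bounded piece of such a curve has finite length. We charge each step of the algorithm to its own part of the curve.

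Comparison with such a curve, called a *talweg*, is due to Kurdyka [9] and D'Acunto and Kurdyka [10] for gradient flows; see also [11]. Bounding its length by counting intersections with hyperplanes also comes from [10]. Here we tilt the quantity minimized on each level set by a generic linear term, so that the curve is simply a regular fibre of an explicit map.

The resulting proof consists of one application of Jensen's inequality, this comparison, and a ratio test. It needs no analysis of the limit set, Pythagorean identities, sign-change times, or Łojasiewicz inequality. Beyond calculus, it uses only the textbook theorems of Sard and Bézout.

### *1.3. Organization*

Sections 2 and 3 recall the problem and the algorithm. Section 4 proves two properties of a single iteration, and Section 5 proves the theorems. Section 6 gives the example, and Section 7 concludes.

## 2. Problem statement

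Let $\mathcal N$ be a set of $d$ pixels in an integer lattice of any dimension, and let $\mathcal M=\mathcal N+\mathcal N$. The autoconvolution of $x\in\mathbb R^{\mathcal N}=\mathbb R^d$ is

$$(x*x)(m)=\sum_{i+j=m}x(i)x(j),\qquad m\in\mathcal M .$$

The data are any $y\ge0$ on $\mathcal M$ with $y_0=\sum_m y(m)>0$. They need not be an exact autoconvolution. The problem is to minimize

$$D(x)=\sum_{m\in\mathcal M}\left\{y(m)\ln\frac{y(m)}{(x*x)(m)}+(x*x)(m)-y(m)\right\} \tag{1}$$

over $x\ge0$. Throughout, a term with a factor $y(m)=0$ is zero. Thus $D(x)$ is finite exactly when $x*x$ is positive wherever $y$ is.

Dividing $y$ by $y_0$ and $x$ by $y_0^{1/2}$ divides $D$ by $y_0$ and commutes with the algorithm of [1]. We therefore take $y_0=1$. The normalized estimates are then

$$\Lambda=\Big\{x\ge0:\ \sum_n x(n)=1\Big\}.$$

Products and square roots of functions are taken pointwise, and $|\cdot|$ is the Euclidean norm.

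## 3. Deautoconvolution algorithm

The iteration is

$$x_{k+1}=x_k\,r_{x_k},\qquad r_x(n)=\sum_{j\in\mathcal N}x(j)\,\frac{y(n+j)}{(x*x)(n+j)}. \tag{2}$$

We assume throughout that

$$x_0\in\Lambda,\qquad D(x_0)<\infty. \tag{3}$$

The first condition is the normalization used in [1]. The second says that (2) does not divide a positive number by zero, and it holds whenever $x_0$ is strictly positive.

At a point $x\in\Lambda$ of finite divergence, differentiating (1) gives

$$\frac{\partial D}{\partial x(n)}=2\,[1-r_x(n)]. \tag{4}$$

Hence the Kuhn-Tucker conditions at pixel $n$ read

$$r_x(n)\le1,\quad\text{with equality if } x(n)>0. \tag{5}$$

## 4. Properties of the algorithm

We measure steps in square-root coordinates. Put

$$u_k=\sqrt{x_k},\qquad \delta_k=|u_{k+1}-u_k|,\qquad D_k=D(x_k).$$

The first property condenses the Jensen argument of [1], using the distribution on pairs that appears in [4].

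**Property 1. (Conservation and Descent)**
*For every $k$, we have $x_k\in\Lambda$, $D_k<\infty$, and*

$$D_k-D_{k+1}\ge2\delta_k^2. \tag{6}$$

*Proof.* Suppose inductively that $x=x_k$ lies in $\Lambda$ and has finite divergence. Write $r=r_x$ and $x'=xr$. Draw a pair of pixels $(i,j)$ with probability

$$x(i)x(j)\,\frac{y(i+j)}{(x*x)(i+j)}.$$

Then $i+j$ has distribution $y$, and each of $i$ and $j$ has distribution $x'$. In particular, $x'\in\Lambda$, and $r(i)r(j)>0$ almost surely. If $y(m)>0$, then

$$\frac{(x'*x')(m)}{(x*x)(m)}=\mathbb E\,[\,r(i)r(j)\mid i+j=m\,]>0,$$

so $D(x')$ is finite. Both autoconvolutions sum to one. Jensen's inequality and the bound $\ln s\ge2(1-s^{-1/2})$ now give

$$\begin{aligned}
D(x)-D(x')&=\mathbb E\ln\mathbb E\,[\,r(i)r(j)\mid i+j\,]\ \ge\ 2\,\mathbb E\ln r(i)\\
&\ge4\Big(1-\sum_n\sqrt{x(n)x'(n)}\Big)=2\delta_k^2. \qquad\square
\end{aligned}$$

Now let $f(u)=D(u^2)$ for all $u\in\mathbb R^d$. This function is continuous with values in $[0,\infty]$, and it tends to infinity with $|u|$. On the open set $\Omega=\{f<\infty\}$ it is smooth, and its gradient is rational. The set

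$$K=\{u: f(u)\le D_0\}$$

is therefore a compact subset of $\Omega$. By Property 1 it contains every $u_k$.

**Property 2. (Small Gradient on Each Level Crossed)**
*There is a constant $C$ such that, for every $k$ and every $t\in[D_{k+1},D_k]$, some point $v$ satisfies $f(v)=t$ and $|\nabla f(v)|\le C\delta_k$.*

*Proof.* With $r=r_{x_k}$, equation (4) and $u_{k+1}=u_k\sqrt r$ give

$$\nabla f(u_k)=4u_k(1-r)=4(1+\sqrt r)(u_k-u_{k+1}).$$

The continuous map $u\mapsto r_{u^2}$ is bounded on $K$, so $|\nabla f(u_k)|$ is at most a fixed multiple of $\delta_k$.

The segment from $u_k$ to $u_{k+1}$ lies in $\Omega$, since each of its points dominates $u_k/2$ or $u_{k+1}/2$. It therefore contains a point $v$ with $f(v)=t$. This point lies in $K$ and is within $\delta_k$ of $u_k$. The claim follows because the smooth map $\nabla f$ is Lipschitz on the compact set $K$. □

## 5. Convergence of the estimates

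The first theorem of [1] needs only Property 1.

**Theorem 1. (Consecutive Estimates)**
*Under (3), $\|x_{k+1}-x_k\|_1\to0$.*

*Proof.* Summing (6) gives $2\sum_k\delta_k^2\le D_0$. By the Cauchy–Schwarz inequality, $\|x_{k+1}-x_k\|_1\le|u_{k+1}+u_k|\,\delta_k\le2\delta_k$. □

To obtain a limit, we show that the $\delta_k$ themselves are summable. We use two classical results.

- **Sard's theorem** [12]. For a $C^\infty$ map from an open subset of $\mathbb R^p$ to $\mathbb R^q$, almost every point of $\mathbb R^q$ is a regular value. That is, the derivative is surjective at each of its preimages.
- **Bézout's inequality** [13, Section 11.5]. For a system of $p$ real polynomial equations in $p$ unknowns, the number of real solutions with invertible Jacobian is at most the product of the degrees.

**Lemma 1. (Finite Length)**
*Under (3), $\sum_k\delta_k<\infty$.*

*Proof.* Let $U=\{u: f(u)<D_0,\ \nabla f(u)\ne0\}$, an open set contained in $K$. Define $\Phi:U\times\mathbb R\to\mathbb R^d$ by

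$$\Phi(u,\lambda)=\nabla\ln|\nabla f(u)|-\lambda\nabla f(u). \tag{7}$$

The first term equals $\nabla^2f\,\nabla f/|\nabla f|^2$, so $\Phi$ is rational, with denominators that do not vanish on its domain. By Sard's theorem it has a regular value $a$. Then $\Gamma=\Phi^{-1}(a)$ is a smooth curve, possibly empty or disconnected. For open $E\subset\Gamma$, let $\ell(E)=\int_E|du|$ be the length traced by $u$ along $E$.

*The curve has finite length.* Fix a pixel $n$. At each point of $\Gamma$, the kernel of the derivative of $\Phi$ is the tangent line. Hence a point where $u(n)=s$ and $du(n)\ne0$ along $\Gamma$ solves the square system

$$\Phi(u,\lambda)=a,\qquad u(n)=s$$

with invertible Jacobian. This remains true after clearing denominators. By Bézout's inequality, there are at most $B$ such points, with $B$ independent of $n$ and $s$. Changing variables to $s=u(n)$ on each arc where $du(n)\neq0$ gives $\int_\Gamma|du(n)|\le B\operatorname{diam}K$. Summing over $n$, we get $\ell(\Gamma)<\infty$.

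*Each step is charged to its own part of the curve.* Fix $A>Ce^{|a|\operatorname{diam}K}$. For each $k$ with $\delta_k>0$, put

$$\Gamma_k=\{(u,\lambda)\in\Gamma:\ D_{k+1}<f(u)<D_k,\ \ |\nabla f(u)|<A\delta_k\}.$$

These are disjoint open subsets of $\Gamma$.

Let $t\in(D_{k+1},D_k)$ be a regular value of $f$. The level set $\{f=t\}$ is a compact subset of $U$, and it contains the point $v$ of Property 2. Let $u$ minimize

$$\ln|\nabla f(u)|-a\cdot u$$

on this set. The Lagrange multiplier rule gives a $\lambda$ with $\Phi(u,\lambda)=a$. Comparing $u$ with $v$ gives

$$|\nabla f(u)|\le e^{a\cdot(u-v)}|\nabla f(v)|<A\delta_k .$$

Thus $(u,\lambda)\in\Gamma_k$. By Sard's theorem, $f$ therefore takes almost every value in $(D_{k+1},D_k)$ on $\Gamma_k$. Together with (6), this yields

$$2\delta_k^2\le D_k-D_{k+1}\le\int_{\Gamma_k}|\nabla f\cdot du|\le A\,\delta_k\,\ell(\Gamma_k).$$

Dividing by $\delta_k$ and summing, we obtain $2\sum_k\delta_k\le A\,\ell(\Gamma)<\infty$. □

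It remains to identify the limit. The growth argument in the next proof is that of [1], with a check that the pixel concerned never becomes zero.

**Theorem 2. (Convergence to a Kuhn-Tucker Point)**
*Under (3), the estimates $x_k$ converge to a point $x^*\in\Lambda$ of finite divergence. This point satisfies (5) at every pixel $n$ with $x_0(n)>0$, and it vanishes at the other pixels. In particular, it satisfies all the Kuhn-Tucker conditions if $x_0$ is strictly positive. It is not a local maximum of $D$, so it is a local minimum or a saddle point of the problem with the support prescribed by $x_0$.*

*Proof.* By Lemma 1, the $u_k$ converge in $K$. Hence $x_k\to x^*\in\Lambda$ with $D(x^*)<\infty$, and $r_{x_k}\to r^*=r_{x^*}$. The limit of (2) is $x^*=x^*r^*$, so $r^*(n)=1$ wherever $x^*(n)>0$. Also by (2), a pixel that is once zero stays zero.

Suppose that $x_0(n)>0$ and $r^*(n)>1$. Then some pixel $j$ has $x^*(j)\,y(n+j)>0$. It follows that $x_k(j)>0$ for all $k$, hence $r_{x_k}(n)>0$ for all $k$, and hence $x_k(n)>0$ for all $k$. But $x_{k+1}(n)/x_k(n)\to r^*(n)>1$, which forces $x_k(n)\to\infty$. This contradiction proves (5).

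Finally, $D(sx^*)-D(x^*)=s^2-1-2\ln s>0$ for every positive $s\ne1$. So $x^*$ is not a local maximum. □

*Remark.* If $d\ge2$, then $x^*$ is not a local maximum within $\Lambda$ either. If $x^*$ is a point mass, it is the only zero of $D$ in $\Lambda$. Otherwise, choose a lattice coordinate $h$ that is not constant on its support, and put $Z(s)=\sum_n x^*(n)e^{sh(n)}$. Along the curve $x^*e^{sh}/Z(s)$ in $\Lambda$, the divergence is an affine function of $s$ plus $2\ln Z(s)$, and is therefore strictly convex.

## 6. Example

The conditions (5) can fail at a pixel initialized at zero. Take $\mathcal N=\{0,1,2,3\}$, let $y(2)=y(3)=\tfrac12$, and let $y$ vanish elsewhere. For $x_0=(\tfrac14,\tfrac12,0,\tfrac14)$, we have

$$(x_0*x_0)(2)=\tfrac14,\qquad (x_0*x_0)(3)=\tfrac18,\qquad r_{x_0}=(1,1,\tfrac52,1).$$

Thus $x_0$ is a fixed point of (2) that violates (5) at $n=2$. Theorem 2 of [1] must therefore be read, as it is here, relative to the support of the initial estimate.

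## 7. Conclusions

From any normalized initial estimate of finite divergence, the deautoconvolution algorithm converges to a Kuhn-Tucker point of the problem with the prescribed support. Jensen's inequality makes the squared steps summable, and comparison with one algebraic curve makes the steps summable. This supplies the convergence, and hence the uniqueness of the limit point, left open in [1]. The proof gives no rate, and it does not decide when the limit is a local or global minimum.
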